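\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\Z{\mathbb{Z}}\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}\def\cZ{\mathcal{Z}}\def\cD{\mathcal{D}}\def\cU{\mathcal{U}}
\def\rme{\mathrm{e}}\def\rmi{\mathrm{i}}\def\ff{\mathfrak{f}}\def\tO{\widetilde O}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}\DeclareMathOperator{\re}{Re}
\newtheorem{theo}{Theorem}\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}\newtheorem{Def}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}

\begin{document}
\title{Efficient estimation of the autocovariance function\\ and the spectral density with missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact local minimax constant for estimating an autocovariance of a weakly dependent stationary time series with missing observations. No Gaussian, linear or Markov structure is assumed. One estimator attains the constant without knowledge of the law of the series or of the missing pattern. Parzen's estimator misses it at every positive lag with nonzero covariance, as soon as all finite patterns have positive frequency. For observations that are missing independently, we also find the exact pointwise minimax constant for analytic spectral densities. In both problems the classical estimator can lose an arbitrarily large factor.
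\end{abstract}

\section{Introduction}

When a stationary series $(X_t)$ has gaps, its autocovariance at lag $\ell$ is usually estimated by averaging over the pairs $(X_t,X_{t+\ell})$ that were observed. This estimator is due to Parzen \cite{Par}. Its asymptotic normality was studied for linear processes in \cite{DR} and \cite{YN}. Bahamonde, Doukhan and Moulines \cite{BDM} treated the weakly dependent processes of \cite{DL}, which include heteroskedastic and non-mixing models, and applied the estimator to spectral analysis.

These results describe one estimator and leave open how much information an incomplete series contains. An observation whose partner is missing is discarded, although its neighbours may predict that partner well. In this paper we find the best accuracy that any method can achieve, and we achieve it.

For complete dependent data, efficiency bounds are known for Markov chains \cite{GW} and, recently, for moment restrictions on strongly mixing series \cite{Sue}. For incomplete series there are Cram\'er--Rao bounds in Gaussian ARMA models \cite{RP} and improvements of empirical estimators for Markov chains \cite{MSW}. Efromovich \cite{Efr} studies minimax spectral estimation with missing values under integrated loss, on classes containing the ARMA spectra. Our spectral result concerns the pointwise risk near a given, possibly nonlinear, process.

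The closest theory is that of independent incomplete vectors. There one improves a weighted complete-case estimator by subtracting unbiased estimators of zero. This idea comes from Robins, Rotnitzky and Zhao \cite{RRZ}; see also \cite{BRW}. Berrett \cite{Ber} expresses the bound for arbitrary patterns as a quadratic minimization, and attains it under smoothness conditions on the conditional laws. That theory uses replicates of a vector of fixed dimension, a positive fraction of them complete. A time series provides a single vector of growing dimension, which is not complete and whose conditional laws may be singular.

We prove that the minimal risk is the smallest long-run variance obtainable by subtracting local unbiased estimators of zero from Parzen's estimator. The main difficulty is the lower bound. We show that the variational problem on a finite window converges to the long-run problem, and we solve its dual by gluing signed measures. We then insert the solutions into a regenerative process that obeys the \emph{same} weak dependence bound as the original series. Regenerative alternatives were used for complete data by Sueishi \cite{Sue}, with cycles longer than the sample. Ours have short cycles and stay in one fixed class, on which the upper bound is uniform.

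Section 2 gives the assumptions and defines the bound. Sections 3 and 4 state the results for covariances and for the spectral density. The proofs are in Section 5, and Section 6 contains examples with explicit constants.

\section{Notations and main assumptions}

Let $(X_t)_{t\in\Z}$ be real and strictly stationary, with law $P$, unknown mean $\mu$, autocovariance $\gamma=\gamma_P$ and spectral density $f_P(\lambda)=\sum_r\gamma(r)\rme^{-\rmi r\lambda}$. We observe
\[
(c_t,Y_t),\qquad Y_t=c_tX_t,\qquad 1\le t\le N,
\]
where the \emph{mask} $(c_t)$ takes values in $\{0,1\}$. For finite $A\subset\Z$ write $X_A=(X_t)_{t\in A}$ and $c^A=\prod_{t\in A}c_t$. Except in the spectral problem, the mask is a fixed sequence such that
\begin{equation}\tag{A1}
\nu(A)=\lim_{N\to\infty}\frac1N\sum_{t=1}^Nc^{t+A}\quad\text{exists for every finite }A.
\end{equation}
Almost every path of a stationary process satisfies (A1). Thus random stationary masks independent of $X$ are covered by conditioning. Let $C$ denote the stationary binary process, independent of $X$, with $\E C^A=\nu(A)$. We abbreviate $\nu(\ell)=\nu(\{0,\ell\})$.

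\subsection{Weak-dependence measures}

Fix $m>4$, $M>0$ and $a>0$ such that $b:=a(m-4)/m>3$. Lipschitz constants refer to the $\ell^1$ norm.

\begin{Def}
The class $\cP$ consists of the stationary laws with $\E|X_0|^m<M$ and
\begin{equation}\label{wd}
|\Cov(g_1(X_A),g_2(X_B))|\le(1+|A|\Lip g_1)(1+|B|\Lip g_2)\,Mr^{-a}
\end{equation}
for all finite $A,B$ with $r=\min B-\max A\ge1$ and all Lipschitz $g_1,g_2$ bounded by $1$.
\end{Def}

For $M$ large, \eqref{wd} follows from strong mixing, or from $\theta$-, $\kappa$- or $\lambda$-dependence in the sense of \cite{BDM}, with coefficients $O(r^{-a})$. We give $\cP$ the metrizable topology of weak convergence of finite-dimensional laws. Neighbourhoods are relative to $\cP$.

Let $\rho_X(r)$ be the maximal correlation between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge r)$, and define $\rho_C$ in the same way. At the law $P$ where the bound is computed, we assume
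\begin{equation}\tag{A2}
\sum_{r\ge1}\rho(r)<\infty,\qquad\text{where }\rho(r)=\rho_X(r)\rho_C(r).
\end{equation}
If $C$ is i.i.d.\ or an irreducible aperiodic Markov chain, this holds for \emph{every} $P\in\cP$. If $\rho_X$ is summable, it holds for every mask.

\subsection{The efficiency bound}

A variable $U$, possibly complex, is \emph{local} if it is a square integrable function of finitely many $(C_t,X_t)$. Its shift by $t$ is $U_t$. For centred $U$ with summable autocovariances put
\[
\|U\|_{(\lambda)}^2=\lim_{n\to\infty}\frac1n\,\E\Big|\sum_{t=1}^n\rme^{\rmi\lambda t}U_t\Big|^2 .
\]
Let $\cD$ be the linear span of the products $w(C)u(X)$ with $w$ and $u$ local and centred. Let $\cZ\subset\cD$ be the span of those products for which $u=u(X_A)$ and $w$ vanishes on $\{C^A=0\}$. The elements of $\cZ$ use observed values only. Under (A2) the seminorm is well defined on $\cD$; see Lemma \ref{window}.

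\begin{Def}
Let $\ell\ge0$ and $\nu(\ell)>0$. Put $\psi=(X_0-\mu)(X_\ell-\mu)-\gamma(\ell)$ and $\xi=C_0C_\ell\psi/\nu(\ell)$. The efficiency bound is
\[
V_\ell(P)=\inf_{\zeta\in\cZ}\|\xi-\zeta\|_{(0)}^2 .
\]
\end{Def}

The choice $\zeta=0$ gives the asymptotic variance of Parzen's estimator.

\section{Limit theorems}

In this section we assume (A1) and fix a lag $\ell$ with $\nu(\ell)>0$.

\begin{theo}\label{lower}
Let $P\in\cP$ satisfy {\rm(A2)}. For every neighbourhood $\cU$ of $P$ and every sequence of estimators $T_N$,
\[
\liminf_{N\to\infty}\ \sup_{Q\in\cU}N\,\E_Q\big(T_N-\gamma_Q(\ell)\big)^2\ \ge\ V_\ell(P).
\]
\end{theo}

To attain the bound, fix a sequence $(A_j,B_j,u_j)_{j\ge1}$ with $\emptyset\ne A_j\subset B_j\subset\{0,\dots,j\}$, where $u_j:\R^{A_j}\to[-1,1]$ and $\Lip u_j\le1$. We require it to list, for all finite sets $\emptyset\ne A\subset B\subset\N$ and all $z\in\mathbb Q^A$, nonzero multiples of $\cos\langle z,\cdot\rangle$ and $\sin\langle z,\cdot\rangle$. Put
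\[
k=\lceil\log\log N\rceil,\qquad n=N-\ell-k,\qquad D=\lfloor N^{1/4}\rfloor .
\]
Sums over $s,t$ run from $1$ to $n$ unless indicated otherwise, and $0/0=0$. Define
\[
\hat\nu(A)=\frac1n\sum_tc^{t+A},\qquad
\hat\mu=\frac{\sum_tY_t}{n\hat\nu(0)},\qquad
\hat u_j=\frac{\sum_tc^{t+A_j}u_j(X_{t+A_j})}{n\hat\nu(A_j)} .
\]
Parzen's estimator, centred at the observed mean, is
\[
\tilde\gamma_N(\ell)=\frac1{n\hat\nu(\ell)}\sum_tc_tc_{t+\ell}(X_t-\hat\mu)(X_{t+\ell}-\hat\mu).
\]
For $1\le j\le k$ put $w^j_t=\hat\nu(A_j)c^{t+B_j}-\hat\nu(B_j)c^{t+A_j}$ and
\[
\hat F^j_t=w^j_t\{u_j(X_{t+A_j})-\hat u_j\},\qquad
\hat F^0_t=\frac{c_tc_{t+\ell}}{\hat\nu(\ell)}\{(X_t-\hat\mu)(X_{t+\ell}-\hat\mu)-\tilde\gamma_N(\ell)\}.
\]
We regress $\hat F^0$ on the other series at frequency $\lambda=0$. With $*$ standing for the indices $1,\dots,k$, let
\begin{equation}\label{beta}
\hat\Sigma_{ij}=\frac1n\sum_{|s-t|\le D}\cos(\lambda(s-t))\hat F^i_s\hat F^j_t,\qquad
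\hat\beta=(\hat\Sigma_{**}+k^{-1}I)^{-1}\hat\Sigma_{*0}.
\end{equation}
We reset $\hat\beta$ to $0$ if it is undefined or its Euclidean norm exceeds $k$. Our estimator is
\[
\hat\gamma_N(\ell)=\tilde\gamma_N(\ell)-\sum_{j=1}^k\hat\beta_j\,\frac1n\sum_t\hat F^j_t .
\]

\begin{theo}\label{upper}
Put $s_N^2(Q)=N\,\E_Q(\hat\gamma_N(\ell)-\gamma_Q(\ell))^2$.
\begin{itemize}
\item[(i)] For every $P\in\cP$ satisfying {\rm(A2)},
\[
\inf_{\cU\ni P}\ \limsup_{N\to\infty}\ \sup_{Q\in\cU}s_N^2(Q)=V_\ell(P).
\]
\item[(ii)] Uniformly in $Q\in\cP$, we have $s_N^2(Q)\le N\,\E_Q(\tilde\gamma_N(\ell)-\gamma_Q(\ell))^2+o(1)$, and the bounded Lipschitz distance between the law of $\sqrt N(\hat\gamma_N(\ell)-\gamma_Q(\ell))$ and $\mathcal N(0,s_N^2(Q))$ tends to zero.
\end{itemize}
\end{theo}

The next result shows that the gain is strict, whatever the higher-order structure of the series.

\begin{theo}\label{parzen}
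Let $P\in\cP$ satisfy {\rm(A2)}, and suppose that every finite binary word has positive probability under the law of $C$. If $\ell\ge1$ and $\gamma_P(\ell)\ne0$, then
\[
V_\ell(P)<\lim_{N\to\infty}N\,\E_P\big(\tilde\gamma_N(\ell)-\gamma_P(\ell)\big)^2 .
\]
\end{theo}

\begin{rem}
The proof of Theorem \ref{lower} also covers the smaller neighbourhoods defined by the total variation distance on finitely many coordinates. We do not know whether (A2) can be removed. The values of $k$ and $D$ are chosen to simplify the proofs and are not tuned for small samples.
\end{rem}

\section{Spectral estimation}

Now let the mask be the random sequence $C$, i.i.d.\ Bernoulli with known parameter $p\in(0,1]$. Expectations include the mask, and (A2) holds automatically. Fix $\lambda\in(0,\pi)$ and $q>0$, and let
\[
\cP_q=\{P\in\cP:\ |\gamma_P(r)|\le M\rme^{-qr}\text{ for all }r\ge1\}.
\]
We define the \emph{effective spectrum} by
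\[
\ff_P(\lambda)=\inf_{\zeta\in\cZ}\big\|C_0(X_0-\mu)/p-\zeta\big\|_{(\lambda)}^2 .
\]
Each $Z=C_0(X_0-\mu)/p-\zeta$ is an unbiased imputation, in the sense that $\E(Z_t\mid X)=X_t-\mu$. Thus $\ff_P(\lambda)$ is the least spectral density at $\lambda$ of such an imputation.

Use the construction of Section 3 with $\ell=0$, with $\hat\nu(A)$ replaced everywhere by $p^{|A|}$, with $\hat F^0_t=C_t(X_t-\hat\mu)/p$, and with the present $\lambda$ in \eqref{beta}. Put $\hat Z_t=\hat F_t^0-\sum_j\hat\beta_j\hat F^j_t$, $K=\lfloor(\log N)/(2q)\rfloor$ and
\begin{equation}\label{fhat}
\hat f_N(\lambda)=\sum_{|r|\le k}\tilde\gamma_N(|r|)\cos(r\lambda)+\frac2n\sum_{k<r\le K}\cos(r\lambda)\sum_{t=1}^{n-r}\hat Z_t\hat Z_{t+r}.
\end{equation}

\begin{theo}\label{spectral}
Let $P\in\cP_q$. For every neighbourhood $\cU$ of $P$ and all estimators $T_N$,
\[
\liminf_{N\to\infty}\ \sup_{Q\in\cU\cap\cP_q}\frac{qN}{\log N}\,\E_Q\big(T_N-f_Q(\lambda)\big)^2\ \ge\ \ff_P(\lambda)^2 .
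\]
Moreover,
\[
\inf_{\cU\ni P}\ \limsup_{N\to\infty}\ \sup_{Q\in\cU\cap\cP_q}\frac{qN}{\log N}\,\E_Q\big(\hat f_N(\lambda)-f_Q(\lambda)\big)^2=\ff_P(\lambda)^2 .
\]
\end{theo}

\begin{rem}\label{classical}
With $\hat\beta=0$, \eqref{fhat} is the truncated series of Parzen covariances. The proof shows that its constant is $\{f_P(\lambda)+\gamma(0)(1-p)/p\}^2$.
\end{rem}

\section{Technical results and proofs}

We treat two cases together. In the \emph{covariance case}, $\lambda=0$ and $\psi$ is as in Definition 2. In the \emph{spectral case}, $\lambda\in(0,\pi)$, $\ell=0$ and $\psi=X_0-\mu$. In both cases
\[
\xi=C_0C_\ell\psi/\nu(\ell),\qquad V=\inf_{\zeta\in\cZ}\|\xi-\zeta\|^2_{(\lambda)} .
\]
The symbol $\tO$ hides powers of $\log N$, and $\|\cdot\|_2,\|\cdot\|_4$ are $L^2$ and $L^4$ norms.

\subsection{Moment bounds}

Let $d\ge2$. A \emph{term} at time $t$, of degree $e$ and range $d$, is a variable
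\[
w\,u(X_{t-d},\dots,X_{t+d})\prod_{i=1}^e\chi_i(X_{t_i}),\qquad |t_i-t|\le d,
\]
where $|w|$, $\|u\|_\infty$, $\Lip u$, $|\chi_i(0)|$ and $\Lip\chi_i$ are $O(1)$. The weight $w$ is a constant or, in the spectral case, a function of $C_{t-d},\dots,C_{t+d}$. The following lemma uses the largest-gap argument of \cite{DL}.

\begin{lem}\label{moments}
The following bounds hold uniformly on $\cP$ for terms of range $d$.
\begin{itemize}
\item[(i)] Let $U,U'$ be products of at most three terms each, with all degrees adding up to at most $4$. If the times in $U'$ exceed those in $U$ by at least $r\ge0$, then $|\Cov(U,U')|\le d^{O(1)}(1+r)^{-b}$.
\item[(ii)] The joint cumulant of four terms of degree at most $1$, at times $t_1,\dots,t_4$, is bounded by $d^{O(1)}(1+\max|t_i-t_j|)^{-b}$. A centred sum of $n$ such terms at distinct times has fourth moment at most $d^{O(1)}n^2$.
\end{itemize}
\end{lem}

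\begin{proof}
(i) For $r\le4d$ use H\"older's inequality. For $r>4d$ the two weights are independent and factor out. Truncate each $\chi_i$ at level $T\ge1$. This changes the covariance by $O(T^{4-m})$. By \eqref{wd}, the truncated covariance is $O(d^2T^4r^{-a})$. Take $T=r^{a/m}$.

(ii) Split the four times at their largest gap, which is at least a third of their diameter. The cumulant is a polynomial in the joint moments and would vanish if the two groups were independent. Each moment differs from its value under independence by a covariance covered by (i). This gives the first bound. Since $b>3$, that bound is summable over $t_2,t_3,t_4$, and the second follows.
\end{proof}

\subsection{Reduction to finite windows}

Let $\cZ_L$ be the span of the generators of $\cZ$ that involve only the sites $1,\dots,L$. Put
\[
\Psi_L=\sum_{t=1}^{L-\ell}\rme^{\rmi\lambda t}\psi_t,\qquad
\Xi_L=\sum_{t=1}^{L-\ell}\rme^{\rmi\lambda t}\xi_t,\qquad
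v_L(P)=\inf_{\zeta\in\cZ_L}\E|\Xi_L-\zeta|^2 .
\]
The last quantity is of the type found in \cite{Ber} for independent incomplete copies of $(X_1,\dots,X_L)$. We shall use repeatedly the identity
\begin{equation}\label{shift}
\|\rme^{\rmi\lambda t}U_t-U\|_{(\lambda)}=0,
\end{equation}
which holds because the defining sum telescopes.

\begin{lem}\label{window}
Assume {\rm(A2)}. If $U\in\cD$ involves only the sites $1,\dots,L$, then for every integer $g\ge0$,
\begin{equation}\label{block}
\|U\|_{(\lambda)}^2\le(L+g)\Big(1+2\sum_{r>g}\rho(r)\Big)\E|U|^2 .
\end{equation}
Moreover, $v_L(P)/L\to V$.
\end{lem}

\begin{proof}
The space $\cD$ lies in the tensor product of the centred $L^2$ spaces of $C$ and $X$. The norm of a tensor product of operators is the product of their norms. Hence two elements of $\cD$ whose windows are at distance $r\ge1$ have correlation at most $\rho(r)$. Split $\sum_{t\le n}\rme^{\rmi\lambda t}U_t$ into residue classes modulo $L+g$. Each partial sum has second moment at most
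\[
\Big(\frac n{L+g}+1\Big)\Big(1+2\sum_{r>g}\rho(r)\Big)\E|U|^2 .
\]
Minkowski's inequality gives \eqref{block}.

Next, $\xi-\psi\in\cD$, and $\cD$ is orthogonal to all functions of $X$. For $\zeta\in\cZ_L$ let $U=\Xi_L-\Psi_L-\zeta\in\cD$. By \eqref{shift},
\[
\|U\|_{(\lambda)}^2=(L-\ell)^2\Big\|\xi-\psi-\frac\zeta{L-\ell}\Big\|_{(\lambda)}^2\ge(L-\ell)^2\big(V-\|\psi\|_{(\lambda)}^2\big).
\]
Apply \eqref{block} and minimize over $\zeta$:
\[
(L-\ell)^2\big(V-\|\psi\|_{(\lambda)}^2\big)\le(L+g)\Big(1+2\sum_{r>g}\rho(r)\Big)\big(v_L-\E|\Psi_L|^2\big).
\]
Letting $L\to\infty$ and then $g\to\infty$ gives $\liminf v_L/L\ge V$. Conversely, fix $\zeta\in\cZ$. All but $O(1)$ of the shifts $\zeta_t$, $1\le t\le L$, belong to $\cZ_L$. Summing $\rme^{\rmi\lambda t}\zeta_t$ over these gives $\limsup v_L/L\le\|\xi-\zeta\|_{(\lambda)}^2$.
\end{proof}

\subsection{Least favourable processes}

Let $\mathsf m$ be the law of $X_0$. For $\eta\in(0,1)$, replace each $X_t$, independently with probability $\eta$, by a fresh draw from $\mathsf m$. Call the resulting law $P^\eta$. It has the same one-dimensional marginal as $P$. It belongs to $\cP$, because averaging $g_1$ and $g_2$ over the replacements increases neither their suprema nor their Lipschitz constants.

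For a function $h$ of $(X_1,\dots,X_L)$, write $\Pi h=\E(h\mid C_t,C_tX_t,\ 1\le t\le L)$.

\begin{lem}\label{dual}
We have $v_L(P^\eta)\ge(1-\eta)^Lv_L(P)$. Under $P^\eta$ there is a centred, square integrable function $h$ of $(X_1,\dots,X_L)$, real if $\lambda=0$, such that
\[
\E(\bar h\Psi_L)=\E|\Pi h|^2=v_L(P^\eta).
\]
\end{lem}

\begin{proof}
Write $P^\eta_A$ for the law of $X_A$, and $[L]=\{1,\dots,L\}$. Considering the event that no coordinate is replaced, and the event that all coordinates outside $A$ are replaced, we get
\begin{equation}\label{dom}
P^\eta_{[L]}\ge(1-\eta)^LP_{[L]},\qquad
P^\eta_{[L]}\ge\eta^L\,P^\eta_A\otimes\mathsf m^{\otimes([L]\setminus A)} .
\end{equation}
Given the mask, a variable $\Xi_L-\zeta$ formed under $P^\eta$ differs by a constant from a centred variable of the same form under $P$. So the first inequality in \eqref{dom} proves the first claim.

Now work under $P^\eta$. Let $\phi$ be $\Xi_L$ minus its projection on the closure of $\cZ_L$. Let $\pi_S$ be the probability that the set of observed sites in $[L]$ is $S$, let $1_S$ be the indicator of that event, and consider only sets with $\pi_S>0$. On this event $\phi=\phi_S(X_S)$, with $\phi_S$ centred.

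If $A\subset S\cap S'$, then $\phi$ is orthogonal to $(1_S/\pi_S-1_{S'}/\pi_{S'})u(X_A)$ for every centred $u$. Hence $\phi_A=\E(\phi_S\mid X_A)$ does not depend on the choice of $S\supset A$. Let $\mathcal A$ be the family of all subsets of the sets $S$. The measures $\sigma_A=\phi_AP^\eta_A$, $A\in\mathcal A$, are then consistent under marginalization, and $\sigma_\emptyset=0$. We glue them by the classical inclusion--exclusion formula for signed marginal problems (see \cite{Kel}):
\[
\sigma=\sum_{B\in\mathcal A}\ \sum_{A\subset B}(-1)^{|B\setminus A|}\,\sigma_A\otimes\mathsf m^{\otimes([L]\setminus A)} .
\]
The inner sum vanishes when a coordinate $i\in B$ is integrated out, since the terms $A$ and $A\cup\{i\}$ cancel. Thus only the sets $B\subset S$ contribute to the $S$-marginal of $\sigma$, which equals $\sigma_S$ by M\"obius inversion.

By the second inequality in \eqref{dom}, each summand has density $\phi_A$ times a bounded function with respect to $P^\eta_{[L]}$. Therefore $h=d\sigma/dP^\eta_{[L]}$ is square integrable and centred, and $\Pi h=\phi$. Finally, $\Psi_L=\E(\Xi_L\mid X)$ gives $\E\bar h\Psi_L=\E\bar h\,\Xi_L=\E\bar\phi\,\Xi_L=\E|\phi|^2$.
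\end{proof}

The lower bounds are trivial if $V=0$, so fix $0<\varepsilon<V$. For $\delta\in(0,1)$ put $\omega_L=\delta^2(1-\delta)^{L-1}$. The numbers $L\omega_L$ form a probability distribution that escapes to infinity as $\delta\to0$. By Lemma \ref{window}, $\sum_L\omega_Lv_L(P)\to V$. For any sufficiently small $\delta$, choose $L_0$ large and then $\eta\le\delta$ small, apply Lemma \ref{dual}, and approximate in $L^2$. This gives \emph{bounded} centred functions $h_L$, $L\le L_0$, such that, under $P^\eta$,
\begin{equation}\label{choice}
\kappa=\sum_{L\le L_0}\omega_L\E(\bar h_L\Psi_L),\qquad
\iota=\sum_{L\le L_0}\omega_L\E|\Pi h_L|^2>0,\qquad
\frac{|\kappa|^2}\iota\ge V-\varepsilon .
\end{equation}

We now build stationary alternatives. Cut each edge $(t,t+1)$ of $\Z$ independently with probability $\delta$. Declare each cut \emph{major}, independently, with probability $\delta'\in(0,1]$. We call this information the \emph{marks}. The cuts divide $\Z$ into \emph{segments}, and the major cuts divide it into \emph{blocks}. A given interval of length $L$ is a segment with probability $\omega_L$. Given the marks, place independent pieces of $P^\eta$ on the segments. The resulting law of $X$ is $Q_0$.

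Suppose that a translation invariant rule assigns to each block $J$ a real function $H_J$ of the marks and values in $J$. Suppose that $H_J$ is centred given the marks, that $|H_J|\le G$, and that $H_J=0$ when $|J|>R$. For $|\theta|G<1$, multiply the conditional law on each block by $1+\theta H_J$. The resulting stationary law of $X$ is $Q_\theta$.

\begin{lem}\label{class}
There is $\varepsilon_0>0$, depending only on $P$, $\delta$ and the constants of the class, such that $Q_\theta\in\cP$ whenever $|\theta|GR^a\le\varepsilon_0$. On $j$ consecutive sites, the total variation distance between $Q_\theta$ and $P$ is at most $j(2\delta+|\theta|G)$.
\end{lem}

\begin{proof}
The last claim is a union bound over cuts, replacements and blocks. Also $\E_{Q_\theta}|X_0|^m\le(1+|\theta|G)\E_P|X_0|^m<M$ for small $\varepsilon_0$. To check \eqref{wd}, let $s=\max A$, $t=\min B$ and $r=t-s$. Write $W=(1+|A|\Lip g_1)(1+|B|\Lip g_2)\ge1$.

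First let $r>2R$, and condition on the marks. If $s,t$ lie in different blocks, the conditional covariance is zero. Otherwise their common block is longer than $R$, so it is not tilted. The conditional covariance is then zero unless there is no cut between $s$ and $t$, an event of probability $(1-\delta)^r$. On that event, integrate out the values outside the common segment and apply \eqref{wd} to $P^\eta$. The expected conditional covariance is thus at most $(1-\delta)WMr^{-a}$ in absolute value. The conditional mean of $g_1$ depends only on the marks to the left of $s+R$, and that of $g_2$ only on the marks to the right of $t-R$. These two means are independent, so \eqref{wd} holds.

If $r\le2R$, remove the tilt from the blocks containing $s$ or $t$. This changes the covariance by at most $6|\theta|G$. The bound on the expected conditional covariance holds as before. The conditional means now depend only on the marks to the left of $s$ and to the right of $t$, respectively. The original covariance is therefore bounded by $(1-\delta)WMr^{-a}+6|\theta|G$. This suffices when $6|\theta|G\le\delta M(2R)^{-a}$.
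\end{proof}

Revealing the marks can only help the statistician. Given the marks and the mask, the observed parts of the blocks are independent, with likelihood ratios $1+\theta\Pi H_J$ relative to $\theta=0$. Here $\Pi H_J$ is the conditional expectation of $H_J$ given the marks and observations, at $\theta=0$. At most two blocks straddle the ends of the sample. So for $|\theta|\le\tau<1/G$ the Fisher information is at most
\[
\mathcal I_N=(1-\tau G)^{-1}\Big(\E_0\sum_{J\subset[1,N]}(\Pi H_J)^2+2G^2\Big).
\]
Apply the van Trees inequality \cite{GL} with prior density $\tau^{-1}\cos^2(\pi\theta/2\tau)$ on $[-\tau,\tau]$. For every estimator $T_N$ and every continuously differentiable $\vartheta$, it gives
\begin{equation}\label{vt}
\sup_{|\theta|\le\tau}\E_{Q_\theta}(T_N-\vartheta(\theta))^2\ge\frac{\inf_{|\theta|\le\tau}\vartheta'(\theta)^2}{\mathcal I_N+\pi^2/\tau^2}.
\end{equation}

\subsection{Proof of Theorem \ref{lower}}

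Take $\delta'=1$, so that blocks and segments coincide. Let $H_J=h_{|J|}(X_J)$ for $|J|\le R=L_0$, and let $\tau=N^{-1/4}$. If $\delta$ was chosen small enough, Lemma \ref{class} gives $Q_\theta\in\cU$ for all $|\theta|\le\tau$ and large $N$.

The function
\[
\vartheta(\theta)=\gamma_{Q_\theta}(\ell)=\E_{Q_\theta}(X_0-\mu)(X_\ell-\mu)-\{\E_{Q_\theta}(X_0-\mu)\}^2
\]
is a polynomial that does not depend on $N$. Its last term is $O(\theta^2)$. So is the contribution of the event that $0$ and $\ell$ lie in different segments. Summing over the length and position of their common segment gives $\vartheta'(0)=\sum_L\omega_L\E(h_L\Psi_L)=\kappa$.

By (A1), the frequencies of the words of length $L$ in the mask converge to their probabilities under $C$. Hence $\mathcal I_N/N\to\iota$. By \eqref{vt} and \eqref{choice}, the lower limit in the theorem is at least $\kappa^2/\iota\ge V-\varepsilon$. \qed

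\subsection{The regression coefficient}

We again treat both cases, under a law $Q\in\cP$. All bounds are uniform in $Q$, for $N$ large. Put
\[
F^0_t=c_tc_{t+\ell}\psi_t/\hat\nu(\ell),\qquad F^j_t=w^j_t\{u_j(X_{t+A_j})-\E u_j(X_{A_j})\},
\]
where $c=C$ and $\hat\nu=\nu$ in the spectral case. For $\beta\in\R^k$ define
\[
\Phi(\beta)=\frac1n\,\E\Big|\sum_t\rme^{\rmi\lambda t}\Big(F^0_t-\sum_{j}\beta_jF^j_t\Big)\Big|^2 .
\]
Let $\beta^\circ$ be the minimizer of $\Phi(\beta)+|\beta|^2/k$. It is not random.

\begin{lem}\label{ridge}
We have $\Phi(\beta^\circ)\le\Phi(0)=O(1)$, $|\beta^\circ|^2=O(k)$ and $\|\hat\beta-\beta^\circ\|_4=\tO(N^{-1/64})$. If $Q=Q_N\to P$ and $P$ satisfies {\rm(A2)}, then $\limsup\Phi(\beta^\circ)\le V$.
\end{lem}

\begin{proof}
The first two claims follow from Lemma \ref{moments}(i) and comparison with $\beta=0$. The matrix $\Sigma_{ij}=n^{-1}\sum_{s,t}\cos(\lambda(s-t))\E F^i_sF^j_t$ is positive semidefinite, and $\beta^\circ=(\Sigma_{**}+k^{-1}I)^{-1}\Sigma_{*0}$.

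Since $|w^j_t|\le\hat\nu(A_j)$, Lemma \ref{moments}(ii) gives, for $j\ge1$,
\begin{equation}\label{centre}
\hat F^j_t=F^j_t-y^j_t\Delta_j,\qquad|y^j_t|\le1,\qquad\|\Delta_j\|_4=\tO(N^{-1/2}),
\end{equation}
where $y_t^j=w_t^j/\hat\nu(A_j)$ and $\Delta_j=\hat\nu(A_j)(\hat u_j-\E u_j)$. Likewise $\|\hat\mu-\mu\|_4=O(N^{-1/2})$. In the spectral case \eqref{centre} therefore also holds for $j=0$, with $y^0_t=C_t$. In the covariance case, expanding the products and using Lemma \ref{moments} gives
\begin{equation}\label{lin}
\Big\|\tilde\gamma_N(\ell)-\gamma(\ell)-\frac1n\sum_tF^0_t\Big\|_2=O(N^{-1}),\qquad\|\hat F^0_t-F^0_t\|_2=O(N^{-1/2}).
\end{equation}

Let $(i,j)\ne(0,0)$. Replacing $\hat F$ by $F$ in $\hat\Sigma_{ij}$ costs $\tO(DN^{-1/2})$ in $L^1$. For $|r|\le D$, the product $F^i_tF^j_{t+r}$ has degree at most $2$. By Lemma \ref{moments}(i), its average over $t$ has variance $\tO(D/N)$. The lags $|r|>D$ contribute $\tO(D^{1-b})$ to $\Sigma_{ij}$. Thus
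\[
\E|\hat\Sigma_{ij}-\Sigma_{ij}|=\tO(D^{3/2}N^{-1/2}+D^{1-b})=\tO(N^{-1/8}).
\]
With probability $1-\tO(N^{-1/16})$, all these errors are at most $N^{-1/16}$. On that event $\hat\beta$ is not reset and $|\hat\beta-\beta^\circ|=\tO(N^{-1/16})$. On its complement $|\hat\beta-\beta^\circ|=O(k)$. This proves the third claim.

Now let $Q_N\to P$, and put $\zeta^j=\{\nu(A_j)C^{B_j}-\nu(B_j)C^{A_j}\}\{u_j(X_{A_j})-\E_Pu_j\}$. For a fixed real sequence $\beta$ with finite support,
\[
\Phi(\beta^\circ)\le\Phi(\beta)+|\beta|^2/k\longrightarrow\Big\|\xi-\sum_j\beta_j\zeta^j\Big\|_{(\lambda)}^2 .
\]
Indeed, at each lag the averages of the mask weights converge by (A1), or are exact expectations in the spectral case. The moments of $X$ converge by weak convergence and $m>4$. Lemma \ref{moments}(i) dominates the sum over lags.

It remains to show that the infimum of the limit over $\beta$ is $V$. By \eqref{shift}, any $\zeta\in\cZ$ can be moved to nonnegative sites. It can also be made real without increasing $\|\xi-\zeta\|_{(\lambda)}$. For $\lambda=0$, take its real part. For $0<\lambda<\pi$, use \eqref{shift} and the fact that $1$ and $\rme^{-\rmi\lambda}$ span $\mathbb C$ over $\R$.

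Consider then a nonzero real generator $w(C)u(X_A)$, so that $\nu(A)>0$. The weight $w$ is a combination of monomials $C^B$ with $B\supset A$. Being centred, it is a combination of the variables $\nu(A)C^B-\nu(B)C^A$. Trigonometric polynomials with rational frequencies are dense in $L^2(P_A)$. By \eqref{block}, approximation in $L^2$ on a fixed window implies approximation in $\|\cdot\|_{(\lambda)}$.
\end{proof}

From now on $Z_t=F^0_t-\sum_j\beta^\circ_jF^j_t$.

\subsection{Proof of Theorem \ref{upper}}

Since $\sum_tw^j_t=0$, we have $\sum_t\hat F^j_t=\sum_tF^j_t$ for $j\ge1$. This sum has $L^4$ norm $\tO(N^{1/2})$. Lemma \ref{ridge}, \eqref{lin} and H\"older's inequality give, uniformly on $\cP$,
\[
\Big\|\sqrt N\{\hat\gamma_N(\ell)-\gamma(\ell)\}-n^{-1/2}\sum_tZ_t\Big\|_2\to0 .
\]
Thus $s_N^2(Q)=\Phi(\beta^\circ)+o(1)$, while the normalized risk of $\tilde\gamma_N(\ell)$ is $\Phi(0)+o(1)$. This proves the inequality in (ii). It also gives $\limsup s_N^2(Q_N)\le V$ for every sequence $Q_N\to P$. Since the topology is metrizable, this is the upper bound in (i). Theorem \ref{lower} gives equality.

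For normality we use Bernstein's blocks. In $F^0_t$, truncate both factors at level $\log N$ and recentre. The resulting errors tend to zero in $L^2$, and their covariances at lag $r$ are $O((1+r)^{-b})$. Their normalized sum therefore tends to zero in $L^2$. After this change, each $Z_t$ is $\tO(1)$ times a term of degree $0$.

Divide $[1,n]$ into intervals of length $\lfloor N^{3/4}\rfloor$ separated by gaps of length $\lfloor N^{1/2}\rfloor$. By Lemma \ref{moments}, the gaps and the last incomplete interval contribute variance $\tO(N^{-1/4})$ to $n^{-1/2}\sum Z_t$. By the same lemma, the variances of the normalized interval sums add up to $\Phi(\beta^\circ)+o(1)$, and their fourth moments add up to $\tO(N^{-1/4})$.

For fixed $z$, the function $\exp(\rmi zn^{-1/2}\sum Z_t)$, summed over any set of times, has Lipschitz constant $\tO(N^{-1/2})$. Apply \eqref{wd} to split off the intervals one at a time. The characteristic function factorizes with total error
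\[
\tO\big(N^{1/4}\cdot N^{1/2}\cdot N^{1/4}\cdot N^{-a/2}\big)=o(1),
\]
because $a>3$. Lyapunov's theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{parzen}}

By \eqref{lin}, the limit in the statement is $\|\xi\|_{(0)}^2$. Suppose that it equals $V_\ell(P)$. Then $\sum_{t\in\Z}\E(\xi_t\zeta)=0$ for every real $\zeta\in\cZ$. For a quadratic polynomial $u(X_A)$ define
\[
g(C)=\sum_{t\in\Z}C_tC_{t+\ell}\Cov(\psi_t,u(X_A)).
\]
The series converges uniformly by Lemma \ref{moments}, so $g$ is continuous on $\{0,1\}^\Z$. We have $\E(wg)=0$ for every centred local $w$ supported on $\{C^A=1\}$. Hence $g$ is almost surely constant on that set. Since the law of $C$ has full support, $g$ is constant everywhere on it.

Write $(x,y,z)=(X_{-\ell}-\mu,X_0-\mu,X_\ell-\mu)$, and make three choices.
\begin{itemize}
\item For $A=\{-\ell\}$ and $u=x^2$, the mixed difference of $g$ in $C_0,C_\ell$ gives $\Cov(yz,x^2)=0$.
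\item For $A=\{\ell\}$ and $u=z^2$, the mixed difference in $C_{-\ell},C_0$ gives $\Cov(xy,z^2)=0$.
\item For $A=\{-\ell,\ell\}$ and $u=xz$, the difference in $C_0$ gives $\Cov(xy+yz,xz)=0$.
\end{itemize}
Add the first two identities and subtract the third. The fourth moments cancel, leaving
\[
2\gamma(\ell)\{\gamma(2\ell)-\gamma(0)\}=0 .
\]
Hence $X_{2\ell}=X_0$ almost surely, and $\gamma(2j\ell)=\gamma(0)>0$ for all $j$. This contradicts Lemma \ref{moments}(i). \qed

\subsection{Proof of Theorem \ref{spectral}}

\paragraph{Lower bound.}
We make pairs of distant segments interact. Take
\[
\delta'=K^{-2},\qquad R=K^3,\qquad\tau=N^{-1/2}K^{-1/4}.
\]
For a segment $I=\{s+1,\dots,s+L\}$ with $L\le L_0$, put
\[
h_I=\rme^{\rmi\lambda s}h_L(X_I),\qquad\Psi_I=\sum_{t\in I}\rme^{\rmi\lambda t}(X_t-\mu).
\]
Call two such segments $I$ and $I'=\{s'+1,\dots,s'+L'\}$ \emph{linked} if $L_0<s'-s\le K$ and they lie in a common block of length at most $R$. Let $H_J$ be the sum of $2\re(h_I\bar h_{I'})$ over the linked pairs in $J$. It is centred and bounded by $G=O(R^2)$. By Lemma \ref{class}, $Q_\theta\in\cU$ for $|\theta|\le\tau$, if $\delta$ is small and $N$ is large.

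The tilt does not change the law on any single segment, so the mean remains $\mu$. It changes $\gamma(r)$ by $O(\tau)$ for $r\le K+L_0$, and leaves it unchanged at larger lags. For $r\ge1$ we have $\gamma_{Q_0}(r)=(1-\delta)^r(1-\eta)^2\gamma_P(r)$. Since $\tau=o(\rme^{-qK})$, it follows that $Q_\theta\in\cP_q$ for large $N$.

Fix two intervals of lengths $L,L'\le L_0$ with offset $r=s'-s\in(L_0,K]$. Both are segments with probability $\omega_L\omega_{L'}$. Given this, a major cut separates them with probability $O(1/K)$, and the block of $I$ is longer than $R$ with probability $O(\rme^{-\delta K/3})$. They are therefore linked segments with probability $\omega_L\omega_{L'}(1+O(1/K))$.

Let $\vartheta(\theta)=f_{Q_\theta}(\lambda)=\lim_n n^{-1}\E_{Q_\theta}|\sum_{t\le n}\rme^{\rmi\lambda t}(X_t-\mu)|^2$. This function is affine in $\theta$. Its slope is the expected sum, per unit of time and over linked pairs, of
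\[
\E_0\big[2\re(h_I\bar h_{I'})\,2\re(\Psi_I\bar\Psi_{I'})\big]
=2\re\big\{\overline{\E(\bar h_L\Psi_L)}\,\E(\bar h_{L'}\Psi_{L'})\big\}+\re\big\{z_{LL'}\rme^{-2\rmi\lambda r}\big\},
\]
where $z_{LL'}$ does not depend on $r$. Since $0<\lambda<\pi$, the partial sums of $\rme^{-2\rmi\lambda r}$ are bounded. Summing over $r,L,L'$ gives
\[
\vartheta'=2K|\kappa|^2+O(1).
\]

For a block inside the sample, $\Pi H_J=\sum2\re(\Pi h_I\,\overline{\Pi h_{I'}})$, and the summands are orthogonal. The masks on distinct segments are independent, so the second moment of a summand is
\[
2\,\E|\Pi h_L|^2\,\E|\Pi h_{L'}|^2+\re\big\{z'_{LL'}\rme^{-2\rmi\lambda r}\big\},
\]
where again $z'_{LL'}$ does not depend on $r$. Hence $\mathcal I_N=2KN\iota^2(1+o(1))$, while $\tau^{-2}=o(KN)$. By \eqref{vt} and \eqref{choice}, the maximal risk is at least $(2K/N)\{(V-\varepsilon)^2+o(1)\}$. Since $2K\sim(\log N)/q$, the lower bound follows.

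\paragraph{Upper bound.}
By Lemma \ref{moments}, the first sum in \eqref{fhat} estimates $\sum_{|r|\le k}\gamma(r)\cos(r\lambda)$ with $L^2$ error $k^{O(1)}N^{-1/2}$. The omitted lags $|r|>K$ contribute $O(N^{-1/2})$. Both errors are $o(\sqrt{K/N})$.

For $r>k$, the variables $F^i_t$ and $F^j_{t+r}$ use disjoint parts of the mask. Conditioning on $X$ gives
\begin{equation}\label{unbiased}
\E F^i_tF^j_{t+r}=\gamma(r)\,1_{\{i=j=0\}} .
\end{equation}
Let $k<r\le K$. By \eqref{centre} and Lemma \ref{moments}(ii), replacing $\hat F$ by $F$ in $n^{-1}\sum_{t\le n-r}\hat F^i_t\hat F^j_{t+r}$ costs $\tO(1/N)$ in $L^2$. Here we use that the $F^j_t$ are centred given the mask. For $(i,j)\ne(0,0)$, the product $F^i_tF^j_{t+r}$ is a centred term of degree at most $1$ and range $O(K)$. Its average has $L^4$ norm $\tO(N^{-1/2})$. By Lemma \ref{ridge} we may therefore also replace $\hat\beta$ by $\beta^\circ$. Up to an $L^2$ error $o(N^{-1/2})$, the second sum in \eqref{fhat} equals
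\[
W_N=\frac2n\sum_{k<r\le K}\cos(r\lambda)\sum_{t=1}^nZ_tZ_{t+r}.
\]
By \eqref{unbiased}, its mean is $2\sum_{k<r\le K}\gamma(r)\cos(r\lambda)$.

The process $Z$ is centred and stationary. By Lemma \ref{moments}, both $\sum_r(1+|r|)|\gamma_Z(r)|$ and the sum of its absolute fourth cumulants are at most $k^{O(1)}$. Write $\Gamma=\gamma_Z*\gamma_Z$. Expanding fourth moments into cumulants gives
\[
n\Var W_N=4\sum_{k<r,r'\le K}\cos(r\lambda)\cos(r'\lambda)\{\Gamma(r-r')+\Gamma(r+r')\}+O(k^{O(1)}).
\]
The coefficient of $\Gamma(j)$ in this sum is $2K\cos(j\lambda)+O(k+|j|)$. Therefore
\[
n\Var W_N=2Kf_Z(\lambda)^2+O(k^{O(1)}),\qquad f_Z(\lambda)=\Phi(\beta^\circ)+o(1).
\]
Since $k^{O(1)}=o(K)$, the normalized risk is $\Phi(\beta^\circ)^2+o(1)$, uniformly on $\cP_q$. Lemma \ref{ridge} concludes the proof as in Theorem \ref{upper}. \qed

\section{Examples}

\subsection{Nonlinear series and dependent masks}

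The contracting autoregressive and ARCH models in \cite{BDM} are $\theta$-dependent at a geometric rate. With a moment of order $m>4$, they belong to $\cP$ for $M$ large. Theorems \ref{lower} and \ref{upper} apply to them for any mask that is a function of a finite irreducible aperiodic Markov chain and has $\nu(\ell)>0$. This includes autoregressions with discrete innovations, which need not be mixing.

Now consider a Gaussian series with $\gamma(r)=O(r^{-a})$ and $\min f_P>0$. It satisfies \eqref{wd} by the Gaussian covariance inequality. For Gaussian families the maximal correlation equals the maximal linear correlation \cite{KR}. Hence $\rho_X(r)\le\sum_{|j|\ge r}|\gamma(j)|/\min f_P$, which is summable. Every mask satisfying (A1) is then allowed, including periodic masks.

\subsection{The effective spectrum of a Gaussian series}

Let $X$ be a centred Gaussian series as above, with an i.i.d.\ mask. Let $\Gamma_L$ be the covariance matrix of $\mathbf X=(X_1,\dots,X_L)^\top$. Let $\Lambda$ be the inverse of its restriction to the observed sites, padded with zeros to size $L\times L$. Put $\mathbf e=(\rme^{\rmi\lambda t})_{t\le L}$ and $j_L=\mathbf e^*(\E\Lambda)\mathbf e$.

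\begin{prop}
We have $\ff_P(\lambda)=\lim_{L\to\infty}L/j_L$. For the Gaussian {\rm AR(1)} series with $\gamma(r)=\varphi^{|r|}$, $|\varphi|<1$,
\[
\frac1{\ff_P(\lambda)}=p^2\sum_{r\ge1}(1-p)^{r-1}\,\frac{|1-\varphi^r\rme^{\rmi r\lambda}|^2}{1-\varphi^{2r}} .
\]
\end{prop}

\begin{proof}
Let $h=\mathbf X^\top\Gamma_L^{-1}\mathbf e$ and $U=\Pi h=\mathbf X^\top\Lambda\mathbf e$. Since $\Lambda\Gamma_L\Lambda=\Lambda$, we have $\E|U|^2=j_L$. For $\zeta\in\cZ_L$ we have $\E\bar U(\Xi_L-\zeta)=\E\bar h\Psi_L=L$. The Cauchy--Schwarz inequality gives $v_L\ge L^2/j_L$. By Lemma \ref{window}, $\ff_P(\lambda)\ge\limsup L/j_L$.

Conversely, $U-\sum_{t\le L}((\E\Lambda)\mathbf e)_t\,\xi_t\in\cZ$. By \eqref{shift}, this yields $j_L^2\,\ff_P(\lambda)\le\|U\|_{(\lambda)}^2$. Since $\E(U\mid C)=0$, the proof of \eqref{block} applies to $U$ with $\rho_X$ in place of $\rho$. Taking $g=\lfloor\sqrt L\rfloor$ gives $\|U\|^2_{(\lambda)}\le(1+o(1))Lj_L$, which proves the first formula.

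For the AR(1) series, the Markov property shows that each pair of consecutive observations at distance $r$ contributes $|1-\varphi^r\rme^{\rmi r\lambda}|^2/(1-\varphi^{2r})$ to $\mathbf e^*\Lambda\mathbf e$. The first observation contributes $1$. Such pairs occur at rate $p^2(1-p)^{r-1}$.
\end{proof}

Take $\varphi=0.9$, $p=1/2$ and $\lambda=\pi/2$. Then $\ff_P(\lambda)\approx0.26$, whereas $f_P(\lambda)+(1-p)/p\approx1.105$. By Remark \ref{classical}, the asymptotic risk of the classical estimator is about $18$ times the minimum. The ratio tends to infinity as $\varphi\to1$.

\subsection{Sparse observation}

Let $X$ be a centred Gaussian series in $\cP$ with unit variance and an i.i.d.\ mask. Let $\ell\ge1$ and $\varrho=\gamma(\ell)$, and take
\[
\zeta=\frac\varrho{1+\varrho^2}\sum_{t\in\{0,\ell\}}\Big(\frac{C_0C_\ell}{p^2}-\frac{C_t}p\Big)(X_t^2-1)\in\cZ .
\]
As $p\to0$, only the variance of the summand containing $C_0C_\ell$ contributes to order $p^{-2}$. Hence $p^2\|\xi\|_{(0)}^2\to\Var(X_0X_\ell)=1+\varrho^2$, while
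\[
\limsup_{p\to0}p^2V_\ell(P)\le\Var\Big(X_0X_\ell-\frac{\varrho\,(X_0^2+X_\ell^2)}{1+\varrho^2}\Big)=\frac{(1-\varrho^2)^2}{1+\varrho^2}.
\]
The isolated observations reveal the marginal law, as in the known-marginals problem of \cite{BRW}. For $\varrho=0.9$ and small $p$, Parzen's estimator has more than $90$ times the minimal asymptotic risk.

\end{document}
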